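Claude

*Autonomous unpublished manuscript*

Research article

# A short convergence proof for the smooth Levenberg-Marquardt method for wLCP

**Abstract:** He and Tang solve the weighted Linear Complementarity Problem (wLCP) by a smooth Levenberg-Marquardt method whose regularization parameter is proportional to the $\delta$-th power of the residual, $\delta\in[1,2]$. They prove that accumulation points are stationary for the merit function, and that iterates converging to a solution at which a local error bound holds do so with order $1+\delta/2$. We give short, self-contained proofs of both results. The local proof rests on one rearrangement of the equation for the search direction and needs no Lipschitz continuity of the Jacobian. Under the same hypotheses it gives the higher order $1+\delta$. We also observe that, for this reformulation, the error bound can hold only if the weight vector is zero.

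**Keywords:** weighted linear complementarity problem; Levenberg-Marquardt method; local error bound condition; convergence rate

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

The weighted Linear Complementarity Problem (wLCP) of Potra [10] asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$x,s\ge 0,\qquad Px+Qs+Ry=d,\qquad xs=w. \tag{1.1}$$

The data are matrices $P,Q\in\mathbb R^{(n+m)\times n}$, a matrix $R\in\mathbb R^{(n+m)\times m}$ of full column rank, a vector $d\in\mathbb R^{n+m}$ and a weight vector $w\ge0$. The product $xs$ is taken componentwise.

He and Tang [7] wrote (1.1) as a smooth equation $\mathrm H(z)=0$ and applied a Levenberg-Marquardt method with parameter $\theta\|\mathrm H(z^k)\|^\delta$, $\delta\in[1,2]$, and a derivative-free line search. Without assuming monotonicity, they showed that accumulation points are stationary for $\frac12\|\mathrm H\|^2$ [7, Theorem 3.1]. Their main result [7, Theorems 4.1 and 4.2] concerns iterates converging to a solution near which $\|\mathrm H\|$ is a local error bound. In that case unit steps are eventually accepted and the order of convergence is at least $1+\delta/2$.

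Error bound analyses of this kind go back to Yamashita and Fukushima [13], who treated $\delta=2$. Fan and Yuan [5] obtained quadratic convergence for all $\delta\in[1,2]$ by a singular value decomposition. These works, like later ones such as [1, 3, 8], assume a locally Lipschitz Jacobian. Tang, Zhou, Alcantara and Chen [12] use strong semismoothness to analyze a related method for nonlinear complementarity problems.

The proof in [7] follows the scheme of [13]. It first shows that $\mathrm H'$ is Lipschitz continuous, by estimating a Hessian for positive weights and quoting [4] for zero weights. It then combines Taylor estimates with an auxiliary minimization problem. For the rate of the iterates themselves it refers to the proof of [11, Theorem 5.2].

Our proof needs no Hessian, Taylor estimate, auxiliary minimization or quoted theorem. It uses the form of $\mathrm H$: one block is affine and the other consists of squares. At distance $r$ from the solution set, the second block is $O(r^2)$ and its Jacobian is $O(r)$. The equation for the search direction is therefore a small perturbation of a system with a *fixed* matrix, and the rate can be read from it directly. Under the hypotheses of [7] this gives order $1+\delta$. The improvement is specific to this $\mathrm H$, for which the error bound is restrictive: it forces $w=0$ (Remark 4.1). That fact is not used in the proof.

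Several ingredients are classical. The differentiability of the squared Fischer-Burmeister function is well known; see [6]. Comparing an iterate with its nearest solution, and summing step lengths geometrically, are ideas from [13, 5]. Our proof of global convergence is the standard argument of locally uniform decrease, as in Polak [9]; it replaces the singular value decomposition and subsequence analysis in [7].

Section 2 recalls the method, Sections 3 and 4 treat global and local convergence, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The notation $a_k=O(b_k)$ means $\|a_k\|\le Cb_k$ for all large $k$, with $C$ independent of $k$.

## 2. The smooth Levenberg-Marquardt method

### 2.1. The reformulation of wLCP

For $c\ge0$ let

$$\phi^c(a,b):=a+b-\sqrt{a^2+b^2+2c},\qquad \psi^c:=\tfrac12(\phi^c)^2 .$$

The function $\phi^c$ vanishes exactly when $a+b\ge0$ and $ab=c$, that is, when $a,b\ge0$ and $ab=c$. Write $z:=(x,s,y)$ and $A:=[P\ \ Q\ \ R]$, and put

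$$G(z):=\big(\psi^{w_i}(x_i,s_i)\big)_{i=1}^n,\qquad \mathrm H(z):=\begin{pmatrix}Az-d\\ G(z)\end{pmatrix}.$$

The solution set of (1.1) is then the closed set $\mathcal Z^*:=\{z:\mathrm H(z)=0\}$. When it is nonempty, let $r(z):=\operatorname{dist}(z,\mathcal Z^*)$.

**Lemma 2.1.** *The map $G$, and hence $\mathrm H$, is continuously differentiable. If $\mathcal Z^*\neq\emptyset$, then for every $z$,*

$$\|G(z)\|\le 5\,r(z)^2,\qquad \|G'(z)\|\le 9\,r(z). \tag{2.1}$$

*Proof.* The square root in $\phi^c$ is the norm of $(a,b,\sqrt{2c})$, so $\phi^c$ is Lipschitz with constant $\sqrt2+1<3$. Where the square root is positive, $\psi^c$ is smooth and the chain rule gives

$$\|\nabla\psi^c\|\le3|\phi^c|.$$

The only other case is $a=b=c=0$. Since $0\le\psi^0(a,b)\le\frac92(a^2+b^2)$, we have $\nabla\psi^0(0,0)=0$, and the displayed bound shows that the gradient is continuous there too.

The vector $\phi(z):=(\phi^{w_i}(x_i,s_i))_{i=1}^n$ is $3$-Lipschitz in $z$ and vanishes on $\mathcal Z^*$, so $\|\phi(z)\|\le3r(z)$. Now (2.1) follows from $\|G(z)\|\le\frac12\|\phi(z)\|^2$ and $\|G'(z)\|\le3\|\phi(z)\|$. □

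### 2.2. The algorithm

Fix $\theta,\rho,\gamma\in(0,1)$ and $\delta\in[1,2]$. The merit function $\Psi:=\frac12\|\mathrm H\|^2$ has gradient $\nabla\Psi=(\mathrm H')^T\mathrm H$. On the open set where $\nabla\Psi\ne0$, the parameter $\mu(z):=\theta\|\mathrm H(z)\|^\delta$ is positive. Hence

$$\big[\mathrm H'(z)^T\mathrm H'(z)+\mu(z)I\big]\,p(z)=-\mathrm H'(z)^T\mathrm H(z) \tag{2.2}$$

defines a continuous, nowhere vanishing direction $p(z)$ on that set.

**Algorithm 2.1** (He and Tang [7]). Choose any $z^0$ and repeat the following for $k=0,1,\dots$

**Step 1:** Stop if $\nabla\Psi(z^k)=0$. Otherwise let $p_k:=p(z^k)$.

**Step 2:** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\|\mathrm H(z^k+\alpha p_k)\|+\gamma\|\alpha p_k\|^2\le\|\mathrm H(z^k)\|. \tag{2.3}$$

**Step 3:** Put $z^{k+1}:=z^k+\alpha_kp_k$.

**Lemma 2.2.** *If $\nabla\Psi(\hat z)\ne0$, there is an integer $j\ge0$ such that $\alpha=\rho^j$ satisfies (2.3) whenever $z^k$ is close enough to $\hat z$. In particular, Algorithm 2.1 is well-defined.*

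*Proof.* Let $\hat p:=p(\hat z)$. The function

$$t\mapsto\|\mathrm H(\hat z+t\hat p)\|+\gamma t^2\|\hat p\|^2-\|\mathrm H(\hat z)\|$$

vanishes at $t=0$. Its derivative there is $\nabla\Psi(\hat z)^T\hat p/\|\mathrm H(\hat z)\|$, which is negative because the matrix in (2.2) is positive definite. So the function is negative at some $t=\rho^j$. By continuity of $\mathrm H$ and $p$, this strict inequality persists for all points near $\hat z$. □

## 3. Global convergence

From now on, as in [7], $\{z^k\}$ is an infinite sequence generated by Algorithm 2.1.

**Theorem 3.1.** *Every accumulation point $z^*$ of $\{z^k\}$ satisfies $\nabla\Psi(z^*)=0$. If $\mathrm H'(z^*)$ is nonsingular, then $z^*$ solves the wLCP.*

*Proof.* The sequence $\|\mathrm H(z^k)\|$ is decreasing and nonnegative, so (2.3) gives $\alpha_kp_k\to0$. Suppose $\nabla\Psi(z^*)\ne0$. Along a subsequence converging to $z^*$, Lemma 2.2 keeps $\alpha_k$ away from zero, while $p_k\to p(z^*)\ne0$. This is a contradiction. The last claim follows from $\mathrm H'(z^*)^T\mathrm H(z^*)=0$. □

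## 4. Local convergence

The hypothesis is that of [7, Section 4].

**Assumption 4.1.** *The iterates converge to some $z^*\in\mathcal Z^*$, and there is $\xi>0$ such that $\|\mathrm H(z)\|\ge\xi\,r(z)$ for all $z$ near $z^*$.*

**Theorem 4.1.** *Under Assumption 4.1, $z^{k+1}=z^k+p_k$ for all large $k$, and*

$$r(z^{k+1})=O\big(r(z^k)^{1+\delta}\big),\qquad \|z^{k+1}-z^*\|=O\big(\|z^k-z^*\|^{1+\delta}\big).$$

Since $1+\delta>1+\delta/2$, this contains Theorems 4.1 and 4.2 of [7].

*Proof.* For $z$ near $z^*$, the error bound and (2.1) give $\xi r(z)\le\|Az-d\|+5r(z)^2$. Hence, on a smaller neighbourhood,

$$r(z)\le\tfrac2\xi\,\|Az-d\|. \tag{4.1}$$

Write $r_k:=r(z^k)\to0$, $\mu_k:=\mu(z^k)$ and $B_k:=G'(z^k)=O(r_k)$. For large $k$ we have $\xi r_k\le\|\mathrm H(z^k)\|\le\|A\|r_k+5r_k^2$. As $\delta\le2$, it follows that

$$\mu_k=O(r_k^\delta),\qquad r_k^2=O(\mu_k). \tag{4.2}$$

*The direction.* Let $\bar z^k$ be a point of $\mathcal Z^*$ nearest to $z^k$. Denote the errors before and after a unit step by

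$$e_k:=z^k-\bar z^k,\qquad u_k:=e_k+p_k .$$

Then $\|e_k\|=r_k$ and $Az^k-d=Ae_k$, so the right side of (2.2) is $-A^TAe_k-B_k^TG(z^k)$. Rewriting (2.2) in terms of $u_k$ gives

$$\big(A^TA+B_k^TB_k+\mu_kI\big)u_k=\mu_ke_k+B_k^T\big(B_ke_k-G(z^k)\big)=O(\mu_kr_k), \tag{4.3}$$

because the last summand is $O(r_k^3)$ by (2.1), and $r_k^2=O(\mu_k)$.

The symmetric matrix on the left has all eigenvalues at least $\mu_k$. Hence $u_k=O(r_k)$ and $p_k=O(r_k)$. Consequently $(B_k^TB_k+\mu_kI)u_k=O(\mu_kr_k)$, and (4.3) reduces to $A^TAu_k=O(\mu_kr_k)$. The fixed matrix $A^T$ is injective on the range of $A$, and is therefore bounded below there. Thus

$$A(z^k+p_k)-d=Au_k=O(\mu_kr_k)=O(r_k^{1+\delta}). \tag{4.4}$$

*The step-size.* Since $r(z^k+p_k)\le\|u_k\|$, (2.1) gives $G(z^k+p_k)=O(r_k^2)$. By (4.4) and $\delta\ge1$, the left side of (2.3) with $\alpha=1$ is $O(r_k^2)$. The right side is at least $\xi r_k$. So $\alpha_k=1$ for all large $k$.

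*The rate.* Now (4.1) at $z=z^{k+1}$ and (4.4) give $r_{k+1}=O(r_k^{1+\delta})$. In particular $r_{k+1}\le r_k/2$ for large $k$, whence

$$\|z^{k+1}-z^*\|\le\sum_{j>k}\|p_j\|=O\Big(\sum_{j>k}r_j\Big)=O(r_{k+1})=O(r_k^{1+\delta}).$$

Finally, $r_k\le\|z^k-z^*\|$. □

**Remark 4.1.** *The error bound in Assumption 4.1 forces $w=0$.* To see this, let $v=(\Delta x,\Delta s,\Delta y)\in\ker A$. By (4.1), $z^*+tv\in\mathcal Z^*$ for all small $|t|$. So $(x_i^*+t\Delta x_i)(s_i^*+t\Delta s_i)=w_i$ for these $t$, which gives

$$\Delta x_i\Delta s_i=0,\qquad x_i^*\Delta s_i+s_i^*\Delta x_i=0.$$

As $v$ ranges over $\ker A$, the pairs $(\Delta x_i,\Delta s_i)$ form a subspace of $\mathbb R^2$. By the first equation it has dimension at most one. If $w_i>0$, then $x_i^*,s_i^*>0$ and the two equations make it trivial. Since $R$ has full column rank, $(\Delta x,\Delta s)$ determines $v$. Therefore

$$n\le\dim\ker A\le\#\{i:w_i=0\},$$

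and $w=0$.

The error bound does hold in some cases. For example, it holds when $w=0$, the linear equations are $x=0$, $y=0$, and $s^*>0$. For general smooth systems, the restrictions that an error bound places on the solution set were studied by Behling and Iusem [2].

## 5. Conclusions

The global convergence theorem of [7] follows from continuity of the search direction. The local theorem follows from the bounds (2.1) and the identity (4.3), which raise the order from $1+\delta/2$ to $1+\delta$ under the same assumption. By Remark 4.1, that assumption excludes nonzero weights, so a rate analysis of this method for $w\ne0$ would need a different hypothesis.
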